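# Rates of Convergence of Ordinal Comparison When Common Random Number Streams Drift Apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random numbers are usually applied to discrete event systems by dedicating one stream to each event type. Different designs consume the streams in different proportions, so their simulations fall out of step. We determine the dependence that remains in the long run, for regenerative designs whose cycles have exponential moments. Group the streams by the ratio of their consumption rates in two designs. The covariance of the outputs is then asymptotically the sum of the covariances obtained by sharing one group at a time. When the ratios are distinct and an aperiodicity condition holds, we prove a joint central limit theorem and moderate deviations with an explicit covariance matrix. This gives the convergence rate of ordinal comparison to first order as the performance gaps tend to zero. For nearby designs whose gap is small relative to the drift between streams, the gain over independent simulation is at most the ratio of total variance to interaction variance. If the interaction variance is positive, restarting the streams at regenerations is better by an unbounded factor.

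**Key Words.** Discrete event dynamic systems, ordinal comparison, common random numbers, synchronization, moderate deviations.

## 1. Introduction

Suppose that $N$ designs of a discrete event system are simulated over $[0,t]$, and that the design with the largest average reward $h_i(t)$ is selected. For light-tailed outputs, the probability of a wrong selection decays exponentially in $t$ (Refs. 1–3). The exponent depends on how the simulations are coupled. The standard coupling is common random numbers (CRN) with dedicated streams: the $n$th clock of event type $\alpha$ is generated from the same number $u_\alpha(n)$ in every design. We ask what rate this scheme delivers.

Dai and Chen in Ref. 1 show, under monotonicity and an assumed large deviation principle, that it is the best of the schemes that correlate only numbers with the same label $(\alpha,n)$. The cases for which they verify the assumption and identify the rate are i.i.d. pairs and jointly Markov finite chains. There the designs advance in lockstep, as they do in the work of Heidelberger and Iglehart (Ref. 4), Glynn (Ref. 5), Glasserman and Vakili (Ref. 6), and Sixta and Rosenthal (Ref. 7). Glasserman and Yao in Ref. 8 give structural conditions under which CRN is beneficial or optimal.

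Lockstep fails in very simple models. Two finite queues with different loss fractions use different numbers of service times per arrival. A given service time then meets different interarrival times in the two simulations, and the displacement grows linearly. Each design regenerates, but the pair does not.

The difficulty is well known. For the analogous coupling of reaction networks (Ref. 9), Anderson and Koyama in Ref. 10 report that the variance of the difference of states often approaches that of independent runs. They explain this heuristically by the displacement and propose restarting the streams. Reference 11 analyzes the misalignment in agent-based models. We know of no formula for the long-run covariance of time averages in this situation, and of no joint limit theorem or evaluation of the error exponent.

We obtain these for regenerative designs whose cycles have exponential moments. No monotonicity is needed. Split each output into main effects, which are its conditional expectations given one group of streams, and a remainder, called the interaction. The results are as follows.

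(i) If different groups have different ratios of consumption rates, the interactions of different designs are asymptotically uncorrelated (Theorem 4.1).

(ii) If each group is a single stream and the designs are aperiodic, the outputs are jointly Gaussian on the central limit scale and on all moderate deviation scales, with explicit covariances (Theorem 5.1). Under a simple sufficient condition for aperiodicity, the interaction variance is positive unless the centered cycle reward is exactly additive in the individual random numbers (Theorem 5.2).

(iii) For gaps that are small relative to the drift, the interaction variances bound the convergence rate of ordinal comparison from above. In the setting of (ii), with nondegenerate differences, the rate is found exactly to first order (Theorem 6.1).

(iv) In the same regime, if two designs approach a common limit with positive interaction variance, CRN gains only a bounded factor, whereas restarted streams gain an unbounded one (Theorem 6.2).

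The last conclusion holds even for a monotone system, so the restriction on the schemes in Ref. 1 is essential. In the loss queue of Example 6.1, the long-run correlation under CRN tends to $5/6$ as the designs merge, although it equals $1$ when they coincide.

The closest limit theorems are those of Kifer and Varadhan (Ref. 12) for sums of the form $\sum_n F(X_n,X_{2n},\ldots)$. Their indices are deterministic. Ours depend on the numbers being read, so that changing one number can realign the whole future. We handle this with an inequality saying that a weight which factorizes over the streams can hardly bias an interaction. It is in the spirit of the two-source estimates of Chor and Goldreich (Ref. 13), and its proof uses Hellinger processes (Ref. 14). The decomposition into main effects and interactions is that of Hoeffding and of Efron and Stein (Ref. 15).

## 2. Common Random Numbers with Dedicated Streams

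Let $\mathscr A$ be a finite set of streams. Under $P$, the array $\omega=(u_\alpha(n):\alpha\in\mathscr A,\ n\ge1)$ consists of independent uniform variables. For a vector $p=(p_\alpha)$ of nonnegative integers, $\mathscr U_p$ is the $\sigma$-field of the numbers $u_\alpha(n)$, $n\le p_\alpha$, and $T^p$ is the shift that deletes them. On a single stream, $T$ is the unit shift. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** A *design* is specified by its first cycle. The cycle reads $\nu_\alpha\ge1$ numbers from each stream $\alpha$, where $\{\nu=p\}\in\mathscr U_p$ for every $p$. Its duration $\tau>0$ and its path of accumulated reward are functions of the numbers read. Cycle $k+1$ is obtained by applying the same rule to $\Theta^k\omega$, where $\Theta\omega=T^{\nu(\omega)}\omega$. Under *CRN*, all designs use the same $\omega$.

Let $h(t)$ be the reward accumulated by time $t$, divided by $t$. Let $J$ be the mean reward of a cycle divided by $E\tau$. Put
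$$S(t)=t\,(h(t)-J),\qquad Z=S(\tau),\qquad Z^*=\sup_{r\le\tau}|S(r)|,\qquad Y_n=\sum_{k=0}^{n-1}Z\circ\Theta^k .$$
Thus $EZ=0$. The variance constant and the consumption rates are
$$\sigma^2=EZ^2/E\tau,\qquad \lambda_\alpha=E\nu_\alpha/E\tau .$$
An index $i$ or $j$ on any of these objects refers to a design.

**Assumption 2.1.** Every design satisfies $E\exp\{c_0(\sum_\alpha\nu_\alpha+\tau+Z^*)\}<\infty$ for some $c_0>0$.

This assumption is in force throughout.

**Remark 2.1.** Definition 2.1 covers a generalized semi-Markov process, sampled as in Ref. 1, that starts from and returns to a transition into a fixed state at which all active clocks are new. An arrival to an empty queue is an example. If every stream is used with positive probability, $\nu_\alpha\ge1$ can be arranged by merging consecutive cycles.

Let $p_k=(p_{k,\alpha})$ count the numbers read in the first $k$ cycles, and let $\mathscr F_k$ be the $\sigma$-field generated by $p_k$ and these numbers. On $\{p_k=p\}$, conditioning on $\mathscr F_k$ is conditioning on $\mathscr U_p$. Hence $\Theta^k\omega$ has law $P$ and is independent of $\mathscr F_k$, and the cycles of one design are i.i.d.

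Fix a partition of $\mathscr A$ into *groups*. Write $u_G$ for the streams in group $G$.

**Definition 2.2.** The *drift* of designs $1,\ldots,N$ is
$$\delta=1\wedge\min\big|\lambda^i_\alpha/\lambda^j_\alpha-\lambda^i_\beta/\lambda^j_\beta\big|,$$
where the minimum is over $i\ne j$ and over $\alpha,\beta$ in different groups.

For two designs, grouping the streams by the value of $\lambda^1_\alpha/\lambda^2_\alpha$ always gives $\delta>0$.

Every $f\in L^2(P)$ has the orthogonal decomposition
$$f=Ef+\sum_G\big(E[f\mid u_G]-Ef\big)+f^\perp. \tag{1}$$
We call $f$ a *pure interaction* if $E[f\mid u_G]=0$ for all $G$. The map $f\mapsto f^\perp$ is the orthogonal projection onto the pure interactions.

Given $\mathscr F_k$, a function of $u_G$ is a function of the $G$-streams of $\Theta^k\omega$. Therefore, for a pure interaction $f$ and a square-integrable $\varphi(u_G)$,
$$E[(f\circ\Theta^k)\,\varphi(u_G)\mid\mathscr F_k]=0. \tag{2}$$
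In particular, $f\circ\Theta^k$ is again a pure interaction.

## 3. Indicator Processes and Small Performance Gaps

Let design 1 be the best, with gaps $\Delta_i=J_1-J_i>0$ for $i\ge2$. Following Refs. 1–2, set $I(t)=1$ if $h_1(t)\ge h_i(t)$ for all $i$, and $I(t)=0$ otherwise. The lower and upper convergence rates are
$$\underline\kappa=\liminf_{t\to\infty}-\tfrac1t\log P[I(t)=0],\qquad \overline\kappa=\limsup_{t\to\infty}-\tfrac1t\log P[I(t)=0].$$
We study them along sequences of problems in which the gaps vanish. Adding a constant reward rate to a design changes $J$ but not $S(t)$, so this can happen with fixed dynamics. We also allow the dynamics to vary.

**Definition 3.1.** A sequence of designs *converges* to a design if $(\nu,\tau,Z)$ converges in $P$-probability and the expectation in Assumption 2.1 is bounded along the sequence for some $c_0>0$.

In that case, for fixed $k$, the vector $p_k$ agrees with its limit with probability tending to one, and $Y_k$ converges in $L^2$.

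A sequence of experiments is *admissible* if each of its $N$ designs converges, $\delta>0$, and its horizon $t$ and scale $s>0$ satisfy
$$s^2t\ge1,\qquad s/\delta\to0,\qquad (\log t)/(s\delta^2t)\to0. \tag{3}$$
The index of the sequence is suppressed. Different designs may have the same limit. For fixed designs with $\delta>0$, condition (3) says only that $s\to0$ and $s^2t\ge1$.

For random variables $W$ defined along such a sequence, put
$$\Lambda(W)=\frac{\log Ee^{sW}}{s^2t},\qquad \|W\|_*=\inf\big\{b\ge0:\ \limsup\Lambda(zW)\le b^2z^2/2\ \text{ for all } z\in\mathbb R\big\}.$$
The next two lemmas collect standard estimates. They are proved in the Appendix.

**Lemma 3.1.** The functional $\|\cdot\|_*$ is a seminorm. If $\|W\|_*$ and $\|W'\|_*$ are finite, then
$$\limsup|\Lambda(W)-\Lambda(W')|\le4\|W-W'\|_*\,(\|W\|_*+\|W'\|_*). \tag{4}$$
If $s^2t=1$, then $\limsup EW^2/t\le\|W\|_*^2$.

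**Lemma 3.2.** Let $\xi_1,\xi_2,\ldots$ be i.i.d. and let $F_k=F(\xi_k,\ldots,\xi_{k+r-1})$ be centered. Suppose that $r$ is fixed and that $Ee^{c|F_1|}$ is bounded along the sequence. Put $U_n=F_1+\cdots+F_n$, and let $n/t\to b<\infty$.

(i) We have $\|U_n\|_*^2\le rb\limsup EF_1^2$. If $\lim_m\operatorname{Var}(U_m)/m$ tends to $w$ along the sequence, then $\Lambda(U_n)\to bw/2$.

(ii) Let $n'$ be a random index. Suppose that for each $\epsilon>0$, eventually $P[|n'-n|\ge j\epsilon t]\le2e^{-c(\epsilon)jt}$ for all $j\ge1$. Then $\|U_{n'}-U_n\|_*=0$.

(iii) For a convergent sequence of designs and $n=t/E\tau+o(t)$, we have $\|S(t)-Y_n\|_*=0$.

Whenever we use (ii), $n'$ is a sum of i.i.d. variables with an exponential moment or the associated renewal count. Its hypothesis then follows from Bernstein's inequality.

## 4. Effect of Drift on the Dependence between Designs

### 4.1. Product Weights.

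**Lemma 4.1.** Let $X$ be a bounded, $\mathscr F_1$-measurable pure interaction, and put $R=\sum_{k<n}X\circ\Theta^k$. Let $\varphi=\prod_G\varphi_G(u_G)$, with $\varphi_G\ge0$ and $0<E\varphi^2<\infty$. Then, for $|x|\le x_0$ and all $n$,
$$\left|\log\frac{E[\varphi e^{xR}]}{E\varphi}-\frac{nx^2EX^2}{2}\right|\le C\left(n|x|^3+|x|\log\frac{E\varphi^2}{(E\varphi)^2}\right). \tag{5}$$
The constants $x_0>0$ and $C$ depend only on the bound for $|X|$ and the number of groups.

**Proof.** By adding a constant to each factor and letting it tend to zero, we may assume $\varphi_G>0$. Normalize $E\varphi_G=1$. Put $H=\log E\varphi^2$, $dQ=\varphi\,dP$ and $X_k=X\circ\Theta^{k-1}$. Let $\psi$ stand for $\varphi$ or for one of the $\varphi_G$, and define
$$\psi_k=E[\psi\mid\mathscr F_k],\qquad q_k^\psi=\psi_k/\psi_{k-1},$$
$$d_k^\psi=1-E\big[(q^\psi_k)^{1/2}\mid\mathscr F_{k-1}\big]=\tfrac12E\big[((q_k^\psi)^{1/2}-1)^2\mid\mathscr F_{k-1}\big],\qquad D_k=\sum_\psi d_k^\psi .$$

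*Step 1: one cycle.* For nonnegative numbers $q_G$ with product $q$,
$$\Big|q-1-\sum_G(q_G-1)\Big|\le C\Big[(\sqrt q-1)^2+\sum_G(\sqrt{q_G}-1)^2\Big]. \tag{6}$$
If all $|\sqrt{q_G}-1|\le1/2$, this is Taylor's formula. Otherwise the bracket exceeds $1/4$, and we apply $y\le2+2(\sqrt y-1)^2$ to each term on the left.

Conditional expectation given $\mathscr U_p$ factorizes over the groups, so $q^\varphi_k=\prod_Gq_k^{\varphi_G}$. By (2), $X_k$ is conditionally orthogonal, given $\mathscr F_{k-1}$, to $1$ and to every $q_k^{\varphi_G}$. Thus (6) yields
$$|E_Q[X_k\mid\mathscr F_{k-1}]|=|E[X_kq_k^\varphi\mid\mathscr F_{k-1}]|\le CD_k.$$
By the Cauchy–Schwarz inequality,
$$|E_Q[X_k^2\mid\mathscr F_{k-1}]-EX^2|\le CE[\,|q_k^\varphi-1|\mid\mathscr F_{k-1}]\le C\sqrt{D_k}.$$
Let $\Psi(x)=\sum_{k\le n}\log E_Q[e^{xX_k}\mid\mathscr F_{k-1}]$ and $D=\sum_{k\le n}D_k$. Since $x^2\sqrt{D_k}\le|x|D_k+|x|^3$, Taylor expansion gives, for $|x|\le1$,
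$$|\Psi(x)-nx^2EX^2/2|\le C(|x|D+n|x|^3). \tag{7}$$

*Step 2: the size of $D$.* Fix $\psi$ and put $V=\sum_{k\le n}d_k^\psi$. The process $\psi_n^{1/2}/\prod_{k\le n}(1-d_k^\psi)$ is a $P$-martingale of mean one. Hence $E[\psi_n^{1/2}e^V]\le1$, and Hölder's inequality gives
$$E[\psi e^{2V/3}]=E\big[\psi_n^{2/3}(\psi_n^{1/2}e^V)^{2/3}\big]\le(E\psi^2)^{1/3}\le e^{H/3}.$$
By independence of the groups, $E[\varphi^2/\psi]\le e^H$. The Cauchy–Schwarz inequality now gives $E_Qe^{V/3}\le e^H$. Applying Hölder's inequality over the choices of $\psi$, we get
$$E_Qe^{c_1D}\le e^H, \tag{8}$$
where $c_1>0$ depends only on the number of groups.

*Step 3: conclusion.* We have $E_Qe^{yR-\Psi(y)}=1$ for all $y$. For $0<\eta\le1/2$, Hölder's inequality therefore gives
$$E_Qe^{xR}\le\big(E_Qe^{(1-\eta)\Psi(x/(1-\eta))/\eta}\big)^\eta,\qquad 1\le\big(E_Qe^{xR}\big)^{1-\eta}\big(E_Qe^{-\Psi((1-\eta)x)/\eta}\big)^\eta .$$
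Insert (7). Take $\eta=C_1|x|$, with $C_1$ so large that the coefficient of $D$ in both exponents is at most $c_1$. For small $|x|$, (8) gives the two bounds in (5). □

The factor $|x|$ in front of the last logarithm in (5) is what we need. It makes even a weight with $\log(E\varphi^2/(E\varphi)^2)$ of order $nx^2$ harmless.

### 4.2. Decoupling of Interactions.

Given fixed integers $\ell_i$ and centered $\mathscr F^i_{\ell_i}$-measurable variables $X^i$, define
$$R^i=\sum_{k<n_i}X^i\circ\Theta_i^{k\ell_i},\qquad n_i=\lfloor t/(\ell_iE\tau^i)\rfloor. \tag{9}$$

**Lemma 4.2.** Consider an admissible sequence under CRN. Suppose that each $Ee^{c|X^i|}$ is bounded and that $X^1$ is a uniformly bounded pure interaction. Let $\Gamma=\sum_G\Gamma_G(u_G)$ be centered with $\|\Gamma\|_*<\infty$, and put $W=R^2+\cdots+R^N+\Gamma$. Then
$$\Lambda(R^1+W)=\Lambda(W)+\frac{E(X^1)^2}{2\ell_1E\tau^1}+o(1). \tag{10}$$

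The numbering of the designs plays no role in this lemma.

**Proof.** Regard $\ell_i$ cycles of design $i$ as one cycle. This does not change the consumption rates, so we may assume $\ell_i=1$.

*Step 1: blocks and windows.* Fix a small $\epsilon>0$ and put $\gamma=c_2\epsilon\delta$, where $c_2$ is a small constant. Divide time into intervals $[a,a+\gamma t)$. The corresponding *block* of design $i$ consists of the terms $k$ in (9) with $kE\tau^i\in[a,a+\gamma t)$. Its *window* in stream $\alpha$ is
$$[\lambda^i_\alpha(a-\gamma t),\ \lambda_\alpha^i(a+3\gamma t)].$$
A block is *regular* if its starting and ending positions lie in its windows. Since $Ep^i_{k,\alpha}=\lambda^i_\alpha kE\tau^i$ and $\gamma t\to\infty$, Bernstein's inequality gives
$$P[\text{some block is irregular}]\le Cte^{-c\gamma^2t}. \tag{11}$$

Discard the blocks of design 1 with $a<\epsilon t$. Their sum has seminorm $O(\sqrt\epsilon)$. By (4), it suffices to prove (10) with $R^1$ replaced by the sum of the retained blocks and the variance term reduced accordingly, and then to let $\epsilon\to0$.

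Suppose that a retained block with left endpoint $a$ and a block of design $j\ne1$ with left endpoint $a'$ have overlapping windows in stream $\alpha$. Then $|a\lambda^1_\alpha/\lambda^j_\alpha-a'|\le C\gamma t$. If they also overlap in stream $\beta$, then
$$|\lambda^1_\alpha/\lambda^j_\alpha-\lambda^1_\beta/\lambda^j_\beta|\le2C\gamma/\epsilon<\delta,$$
by the choice of $c_2$. Hence *two such blocks overlap in at most one group.*

*Step 2: factorization.* Let $B_1,\ldots,B_m$ be the sums over the retained blocks, in order, so that $m\le C/\gamma$. Put $W_k=W+B_1+\cdots+B_k$. Fix $k$, and let $b_k$ be the number of terms in $B_k$.

Let $\mathscr E$ be the event that all blocks of designs $2,\ldots,N$ are regular and that the starting position $p$ of $B_k$ lies in its windows. Let the *skeleton* be the list consisting of $p$ and the starting positions of all blocks of designs $2,\ldots,N$. On $\mathscr E$, it takes at most $t^{C/\gamma}$ values $\chi$. Put
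$$\Phi_\chi=e^{sW_{k-1}}1\{\mathscr E,\ \text{skeleton}=\chi\},\qquad \Phi=\sum_\chi\Phi_\chi .$$

For fixed $\chi$, call $u_\alpha(l)$ *free* if $l>p_\alpha$ and $l$ does not exceed the right end of the window of $B_k$ in stream $\alpha$. Freeze all other numbers. We claim that $\Phi_\chi$ is then a product over the groups of functions of the free numbers. There are three kinds of factors.

* The event that $B_k$ starts at $p$, and the sum $B_1+\cdots+B_{k-1}$ on that event, are $\mathscr U_p$-measurable. They are frozen.
* For each block of another design, run its cycles from the position listed in $\chi$. Its factor is the exponential of $s$ times its sum, multiplied by the indicator that it is regular and ends at the next listed position, if there is one. By Definition 2.1, this factor depends only on the numbers in that block's windows. By Step 1, it involves free numbers of at most one group.
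* The factor $e^{s\Gamma}$ is a product by hypothesis.

This proves the claim.

*Step 3: removal of one block.* Define $B_k'$ like $B_k$, but with the numbers beyond the right ends of its windows replaced by auxiliary independent uniforms. Then $B_k'$ has the law of $B_k$, and the two agree if the block is regular. For fixed $\chi$, the free numbers followed by the auxiliary ones form an array of law $P$, independent of the frozen numbers. We apply Lemma 4.1 to this array.

Let $M_1$ and $M_2$ be the conditional expectations of $\Phi_\chi$ and $\Phi_\chi^2$ given the frozen numbers. With $g_k=b_ks^2E(X^1)^2/2$ and $\eta=Cs$, we get
$$e^{g_k-Cb_ks^3}M_1^{1+2\eta}M_2^{-\eta}\le E[\Phi_\chi e^{sB'_k}\mid\text{frozen}]\le e^{g_k+Cb_ks^3}M_1^{1-2\eta}M_2^{\eta},$$
where all terms are read as zero if $M_1=0$.

Now take expectations and sum over $\chi$. This is integration against a measure of total mass at most $t^{C/\gamma}$, under which $M_1$ and $M_2$ have integrals $E\Phi$ and $E\Phi^2$. Hölder's inequality gives
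$$\int M_1^{1-2\eta}M_2^\eta\le(E\Phi)^{1-2\eta}(t^{C/\gamma}E\Phi^2)^\eta,\qquad \int M_1^{1+2\eta}M_2^{-\eta}\ge(E\Phi)^{1+2\eta}(t^{C/\gamma}E\Phi^2)^{-\eta}.$$
Consequently,
$$\big|\log E[\Phi e^{sB_k'}]-\log E\Phi-g_k\big|\le Cb_ks^3+Cs\Big(\frac{\log t}\gamma+\log\frac{E\Phi^2}{(E\Phi)^2}\Big). \tag{12}$$

*Step 4: summation.* By Hölder's inequality, the second moments of $e^{sW_{k-1}}$, $e^{sW_k}$ and $e^{s(W_{k-1}+B'_k)}$ are at most $e^{Cs^2t}$, uniformly in $k$. By Jensen's inequality, $Ee^{sW_k}\ge1$ for every $k$. Condition (3) implies $s^2t+\log t=o(\gamma^2t)$. Hence (11) and the Cauchy–Schwarz inequality give
$$E\Phi=(1+O(1/t))Ee^{sW_{k-1}},\qquad E[\Phi e^{sB'_k}]=(1+O(1/t))Ee^{sW_k}.$$
In particular, the last logarithm in (12) is $O(s^2t)$. Summing over $k$, we obtain
$$\Big|\log Ee^{sW_m}-\log Ee^{sW}-\sum_kg_k\Big|\le C\Big(\frac{s\log t}{\gamma^2}+\frac{s^3t}{\gamma}+\frac1{\gamma t}\Big).$$
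By (3), the right side is $o(s^2t)$. □

### 4.3. Covariance under Common Random Numbers.

The interaction $Y_\ell^\perp$ need not be bounded or $\mathscr F_\ell$-measurable. The next lemma replaces it by a variable with both properties.

**Lemma 4.3.** For every design, the *interaction variance*
$$v=\lim_{t\to\infty}\operatorname{Var}(S(t)^\perp)/t$$
exists. For every $\epsilon>0$, there are arbitrarily large $\ell$ and bounded $\mathscr F_\ell$-measurable pure interactions $X$ with
$$\|X-Y_\ell^\perp\|_2\le\epsilon\sqrt\ell,\qquad \Big|\frac{EX^2}{\ell E\tau}-v\Big|\le\epsilon,\qquad\Big|\frac{E[XY_\ell]}{\ell E\tau}-v\Big|\le\epsilon. \tag{13}$$
If a sequence of designs converges to the given one, its members have uniformly bounded $\mathscr F_\ell$-measurable pure interactions that converge to $X$ in probability.

**Proof.** Put $v(n)=\|Y_n^\perp\|_2^2/(nE\tau)$, and fix an integer $r>\max_\alpha E\nu_\alpha$. For large $M$, let
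$$M'=M-2\lceil M^{2/3}\rceil,\qquad m_\alpha=\lfloor(M-M^{2/3})E\nu_\alpha\rfloor .$$
Then $P[p_{M'}\le m\le p_M]\to1$, with inequalities read componentwise. The variable
$$Y'=Y_{M'}\,1\{p_{M'}\le m,\ |Y_{M'}|\le b\sqrt M\}$$
is $\mathscr U_m$-measurable. Since $Y_n^2/n$ is uniformly integrable, we can fix $b$ so that $\|Y'-Y_M\|_2\le\epsilon\sqrt M$ for all large $M$. Thus $f=(Y')^\perp$ is a $\mathscr U_m$-measurable pure interaction with
$$|f|\le Cb\sqrt M,\qquad \|f-Y_M^\perp\|_2\le\epsilon\sqrt M .$$

Because $\nu_\alpha\ge1$, $f$ is $\mathscr F_{rM}$-measurable. It also differs by $o(\sqrt M)$ in $L^2$ from the $\mathscr F_M$-measurable variable $f1\{m\le p_M\}$. So its covariances with $f\circ\Theta^{jM}$ and $Y_M\circ\Theta^{jM}$ are $o(M)$ for $1\le j<r$ and zero for $j\ge r$. Moreover, $Y_M$ is independent of $f\circ\Theta^{jM}$ for $j\ge1$.

Set $\ell=LM$ and
$$X=\sum_{j=0}^{L-r}f\circ\Theta^{jM}. \tag{14}$$
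This is a bounded $\mathscr F_\ell$-measurable pure interaction, by (2). For large $M$ and then all large $L$, both $EX^2/(\ell E\tau)$ and $E[XY_\ell]/(\ell E\tau)$ are within $C\epsilon$ of $v(M)$. Since $E[XY_\ell]=E[XY^\perp_\ell]$,
$$0\le\|X-Y_\ell^\perp\|_2^2/(\ell E\tau)\le v(\ell)-v(M)+C\epsilon .$$

We have $\|Y_n^\perp-Y_{n'}^\perp\|_2\le C|n-n'|^{1/2}$, so the lower limit of $v(n)$ along multiples of $M$ is its full lower limit. It follows that $\liminf v(n)\ge\limsup v(n)-C\epsilon$. Hence $v(n)$ converges. Its limit is $v$, by Lemmas 3.1 and 3.2(iii), and (13) follows after decreasing $\epsilon$.

For the last assertion, use (14) with the same $f$ and the shift $\Theta$ of each member of the sequence. □

**Theorem 4.1.** For two fixed designs with $\delta>0$, simulated with CRN,
$$\operatorname{Cov}(S^1(t),S^2(t))=\sum_G\operatorname{Cov}\big(E[S^1(t)\mid u_G],E[S^2(t)\mid u_G]\big)+o(t), \tag{15}$$
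and
$$\liminf_{t\to\infty}\ t\operatorname{Var}(h_1(t)-h_2(t))\ge v_1+v_2 .$$

**Proof.** Take $s=t^{-1/2}$, choose $X^i$ by Lemma 4.3, and define $R^i$ by (9). Apply Lemma 4.2 to scalar multiples of the $X^i$, and then Lemma 3.2(i). The joint moment generating function of $(R^1,R^2)/\sqrt t$ converges everywhere to that of two independent normal variables. Hence $E[R^1R^2]=o(t)$.

Each $R^i$ is a pure interaction. Omitting the index $i$, we have
$$\|R-Y_{n\ell}^\perp\|_2^2=nEX^2-2nE[XY_\ell]+\|Y_{n\ell}^\perp\|_2^2\le(3\epsilon+o(1))t .$$
By Lemmas 3.1 and 3.2(iii), the same bound holds with $S(t)^\perp$ in place of $Y_{n\ell}^\perp$. As $\epsilon$ is arbitrary, $E[S^1(t)^\perp S^2(t)^\perp]=o(t)$. Both assertions now follow from the orthogonality in (1). □

The $G$th term in (15) is exactly the covariance in the experiment where the designs share the streams of $G$ and use independent copies of all others. Thus the benefits of sharing different groups simply add.

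## 5. Joint Limit of the Performance Estimates

In this section, every group is a single stream. We call the positions $p_{0,\alpha}=0,p_{1,\alpha},\ldots$ the *cycle ends* in stream $\alpha$. Given $u_\alpha$, they form a Markov chain, because each cycle uses fresh numbers from the other streams.

**Definition 5.1.** Run two copies of a design that share only stream $\alpha$, and let the second skip the first number of that stream. The design is *aperiodic* if, for every $\alpha$, the copies almost surely have a common cycle end in stream $\alpha$.

**Lemma 5.1.** A design is aperiodic if
$$P[\nu_\alpha=1\mid u_\alpha]>0\quad\text{a.s., for every }\alpha. \tag{16}$$

**Proof.** The probability in (16) is a function $q(u_\alpha(1))$. Call a cycle of the first copy *good* if the product of $q$ over the numbers it reads from stream $\alpha$ is at least $c$. By the strong law, the positions covered by good cycles have a density that tends to one as $c\to0$. The cycle ends of the second copy have density $1/E\nu_\alpha$. So, for small $c$, infinitely many of them lie in good cycles.

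Condition on $u_\alpha$ and the first copy. From each such position, the second copy reaches the end of the good cycle by unit steps with probability at least $c$. Lévy's zero–one law completes the proof. □

Fix $\alpha$ and write $u=u_\alpha$. Extend $u$ by auxiliary independent uniforms $u(n)$, $n\le0$. Define
$$\pi_l(u)=P[\,l\text{ is a cycle end}\mid u],\qquad \zeta_r(u)=E[Z\mid u(1),\ldots,u(r)]-E[Z\mid u(1),\ldots,u(r-1)].$$
The function $\pi_l$ depends only on $u(1),\ldots,u(l)$. Since $Z1\{\nu_\alpha<r\}$ does not depend on $u(r)$, we have $\|\zeta_r\|_4\le2\|Z1\{\nu_\alpha\ge r\}\|_4$, which decays exponentially in $r$.

**Lemma 5.2.** For an aperiodic design, $\pi=\lim_l\pi_l\circ T^{-l}$ exists in $L^1$. The variable
$$a_\alpha=\sum_{r\ge1}(\pi\zeta_r)\circ T^{-r} \tag{17}$$
belongs to $L^4$, depends only on $(u(n))_{n\le0}$, and has mean zero given $(u(n))_{n<0}$. Moreover,
$$\Big\|E[Y_\ell\mid u_\alpha]-\sum_{1\le l\le\ell E\nu_\alpha}a_\alpha\circ T^l\Big\|_2=o(\sqrt\ell). \tag{18}$$

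**Proof.** Splicing the two chains of Definition 5.1 at their first common point shows that $E|\pi_l-\pi_{l-1}\circ T|\to0$. By stationarity, $E|\pi_l-\pi_{l-j}\circ T^j|\to0$ for every fixed $j$.

Let $O_k$ be the distance from $k$ to the first cycle end at or after $k$. Then $P[O_k>j]\le\sum_{r>j}P[\nu_\alpha>r]$, uniformly in $k$, and
$$\pi_{k+l}=\sum_{j\le l}P[O_k=j\mid u]\ \pi_{l-j}\circ T^{k+j}.$$
Therefore $\sup_kE|\pi_{k+l}-\pi_l\circ T^k|\to0$ as $l\to\infty$. This is the Cauchy property for $\pi_l\circ T^{-l}$. The limit $\pi$ takes values in $[0,1]$ and depends only on $(u(n))_{n\le0}$, which gives the stated properties of $a_\alpha$.

Put $n=\lfloor\ell E\nu_\alpha\rfloor$, and let $n'$ be the number of cycle ends in $[0,n)$. By Lemmas 3.1 and 3.2(ii), $\|Y_{n'}-Y_\ell\|_2=o(\sqrt\ell)$. Also,
$$E[Y_{n'}\mid u]=\sum_{r\ge1}\ \sum_{0\le l<n}\pi_l\cdot(\zeta_r\circ T^l).$$
For fixed $r$, the inner terms are martingale differences, and the two factors of each are independent. Replacing $\pi_l$ by $\pi\circ T^l$ therefore changes the sum in $L^2$ by at most
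$$\sum_r\|\zeta_r\|_2\Big(\sum_{l<n}\|\pi_l-\pi\circ T^l\|_2^2\Big)^{1/2}=o(\sqrt n).$$
The result differs from $\sum_{l=1}^na_\alpha\circ T^l$ in $L^2$ by at most $\sum_r2r\|\zeta_r\|_2<\infty$. □

From (1) and (18), the interaction variance is
$$v=\sigma^2-\sum_\alpha\lambda_\alpha Ea_\alpha^2. \tag{19}$$

**Theorem 5.1.** Consider an admissible sequence under CRN in which every group is a single stream and the limit designs are aperiodic. In terms of the limit designs, define
$$\sigma_{ii}=\sigma_i^2,\qquad\sigma_{ij}=\sum_{\alpha}\min(\lambda^i_\alpha,\lambda^j_\alpha)\,E[a^i_\alpha a^j_\alpha],\quad i\ne j. \tag{20}$$
Then, for all $z\in\mathbb R^N$,
$$\frac1{s^2t}\log E\exp\Big\{s\sum_iz_iS^i(t)\Big\}\ \longrightarrow\ \frac12\sum_{i,j}\sigma_{ij}z_iz_j. \tag{21}$$
In particular, for fixed aperiodic designs with $\delta>0$, the vector $\sqrt t\,(h_i(t)-J_i)_{i\le N}$ converges in law to the centered normal law with covariance (20).

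**Proof.** Fix $\epsilon>0$. For each limit design and stream, choose a bounded function $g_\alpha^i$ of $u_\alpha(1-m),\ldots,u_\alpha(0)$ that has mean zero given $(u_\alpha(n))_{n<0}$ and satisfies $\|g^i_\alpha-a^i_\alpha\|_2\le\epsilon$. We use the same $m$ for all of them. Put
$$\Gamma^i_\alpha(n)=\sum_{0\le l<n}g^i_\alpha\circ T^{l+m}.$$
The term with index $l$ depends only on $u_\alpha(l+1),\ldots,u_\alpha(l+m)$.

Choose $X^i$ and a large $\ell_i\ge m$ by Lemma 4.3. Omitting the index $i$, define
$$F=Y_\ell-X-\sum_\alpha\Gamma_\alpha(p_{\ell,\alpha}).$$
For the limit design, $\|F\|_2\le C\epsilon\sqrt\ell$ with $C$ independent of $\epsilon$. This follows from (1), (13), (18), the orthogonality of the variables $(a_\alpha-g_\alpha)\circ T^l$, and Lemma 3.2(ii).

Define $F$ by the same formula for the members of the sequence, with $X$ supplied by the last part of Lemma 4.3. These variables converge in $L^2$, have a uniform exponential moment, and are $\mathscr F_{2\ell}$-measurable. They are centered, because $\{p_{\ell,\alpha}>l\}$ is independent of $(u_\alpha(n))_{n>l}$. Furthermore,
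$$\sum_{k<n}F\circ\Theta^{k\ell}=Y_{n\ell}-R-\sum_\alpha\Gamma_\alpha(p_{n\ell,\alpha}),$$
with $n$ and $R$ as in (9). Apply Lemma 3.2(i), with $r=2$, to the left side, and parts (ii) and (iii) to the right side. We obtain
$$\|S^i(t)-R^i-\Gamma^i\|_*\le C\epsilon,\qquad \Gamma^i=\sum_\alpha\Gamma^i_\alpha(\lfloor\lambda^i_\alpha t\rfloor), \tag{22}$$
where the rates are those of the limit designs.

Applying Lemma 4.2 to the designs one after another gives
$$\Lambda\Big(\sum_iz_i(R^i+\Gamma^i)\Big)=\Lambda\Big(\sum_iz_i\Gamma^i\Big)+\frac12\sum_iz_i^2v_i+O(\epsilon)+o(1).$$
To evaluate the first term on the right, cut the sum in stream $\alpha$ at the points $\lfloor\lambda^i_\alpha t\rfloor$ and delete $m$ terms at each cut. The remaining pieces are independent, and each is a sum of stationary martingale differences covered by Lemma 3.2(i). Therefore
$$\Lambda\Big(\sum_iz_i\Gamma^i\Big)\to\frac12\sum_{i,j}z_iz_j\sum_\alpha\min(\lambda_\alpha^i,\lambda_\alpha^j)E[g^i_\alpha g^j_\alpha].$$
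Now use (4) and (22), let $\epsilon\to0$, and apply (19) to the diagonal terms. This proves (21). The choice $s=t^{-1/2}$ gives the central limit theorem. □

When two designs have the same limit, (20) gives $\sigma_{12}=\sigma^2-v$. The next result shows that $v=0$ is exceptional.

**Theorem 5.2.** Let every group be a single stream, and let the design satisfy (16). Put $\psi_\alpha(x)=E[Z\mid u_\alpha(1)=x]$. Then $v=0$ if and only if
$$Z=\sum_\alpha\sum_{l=1}^{\nu_\alpha}\psi_\alpha(u_\alpha(l))\quad\text{a.s.} \tag{23}$$

**Proof.** If (23) holds, Lemma 3.2(ii) shows that $Y_n$ is within $o(\sqrt n)$ in $L^2$ of a sum of functions of single streams. Hence $v=0$.

Conversely, let $v=0$. Add the auxiliary numbers to every $\mathscr F_k$, and define
$$e_k=Z\circ\Theta^{k-1}-\sum_\alpha\ \sum_{p_{k-1,\alpha}<l\le p_{k,\alpha}}a_\alpha\circ T^l .$$
The event $\{l\le p_{k,\alpha}\}$ does not depend on $(u_\alpha(n))_{n\ge l}$, so the $e_k$ are martingale differences. For the same reason, changing the upper limit in $\sum_{l\le p_{n,\alpha}}a_\alpha\circ T^l$ to $nE\nu_\alpha$ causes a mean square error of at most
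$$\|a_\alpha\|_4^2\sum_lP[\,l\text{ lies between }p_{n,\alpha}\text{ and }nE\nu_\alpha]^{1/2}=O(\sqrt n).$$
Thus (18) and $v=0$ give $\sum_{k\le n}Ee_k^2=o(n)$.

Fix $\alpha$ and put $b=\psi_\alpha(u_\alpha(0))-a_\alpha$. The conditional mean of $e_k$, given $\mathscr F_{k-1}$ and the next number of stream $\alpha$, is $b\circ T^{p_{k-1,\alpha}+1}$. Every cycle end below $n$ is among $p_{0,\alpha},\ldots,p_{n-1,\alpha}$. Hence
$$\sum_{l<n}E[\pi_l\cdot b^2\circ T^{l+1}]=o(n),$$
and so $E[\pi\cdot b^2\circ T]=0$.

With $q$ as in Lemma 5.1, we have $\pi_{l+1}\ge\pi_l\,q(u(l+1))$, and therefore $\pi\circ T\ge\pi\,q(u(1))$. The event $\{\pi>0\}$ is thus almost surely shift invariant. Since $E\pi=1/E\nu_\alpha>0$ by the elementary renewal theorem, it has probability one. Hence $b=0$.

This holds for every $\alpha$, so each $e_k$ is distributed as the difference of the two sides of (23). That difference must vanish. □

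## 6. Convergence Rate of Ordinal Comparison

**Theorem 6.1.** Consider a sequence of problems in which each of the $N$ designs converges, $\delta>0$, and $\max_i\Delta_i=o(\delta)$. Let the designs be simulated with CRN, and let $v_i$ be the interaction variances of the limit designs.

(i) For any partition into groups, with division by zero read as $+\infty$,
$$\overline\kappa\le(1+o(1))\min_{i\ge2}\frac{\Delta_i^2}{2(v_1+v_i)} .$$

(ii) Suppose that every group is a single stream and the limit designs are aperiodic. If $w_i=\sigma_{11}-2\sigma_{1i}+\sigma_{ii}>0$ for all $i\ge2$, then both $\underline\kappa$ and $\overline\kappa$ equal
$$(1+o(1))\min_{i\ge2}\frac{\Delta_i^2}{2w_i}. \tag{24}$$

For fixed dynamics with $\delta>0$, the hypothesis on the gaps is simply that they tend to zero.

**Proof.** As in Theorem 3.3 of Ref. 1, the probability of error lies between the largest of the pairwise error probabilities and their sum. We may therefore take $N=2$. Put $s=\Delta_2$. An error is then the event
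$$S^2(t)-S^1(t)>st .$$

For each problem in the sequence, choose $t$ so large that (3) holds along the sequence and $s^2t\to\infty$. We can also require $-t^{-1}\log P[I(t)=0]$ to be within $s^3$ of $\overline\kappa$, or to exceed $1$ if $\overline\kappa=\infty$. The same can be done for $\underline\kappa$. So it suffices to estimate the error probability along admissible sequences with $s^2t\to\infty$.

In case (ii), (21) and the Gärtner–Ellis theorem (Ref. 16) give $-\log P[I(t)=0]\sim s^2t/(2w_2)$, as required.

For (i), assume $v_1+v_2>0$. Choose $X^i$ by Lemma 4.3 with $\epsilon$ small, and define $R^i$ by (9). Let $v_i'$ and $v_i''$ be the two ratios in (13), in order. Put $U=R^2-R^1$ and $w=v_1'+v_2'$.

Replace $S^1(t)$ by $Y^1_{n_1\ell_1}$, using Lemma 3.2(iii). Then remove $R^2$ by Lemma 4.2, and apply Lemma 3.2(i) to the i.i.d. sum that remains. For all real $y,z$, this gives
$$\Lambda(zU+yS^1(t))\to z^2w/2-zyv_1''+y^2\sigma_1^2/2 .$$
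Interchanging the designs gives
$$\Lambda(zU+yS^2(t))\to z^2w/2+zyv_2''+y^2\sigma_2^2/2 .$$

Let $Q$ have density proportional to $e^{szU}$. By Chernoff's bound and $s^2t\to\infty$, in $Q$-probability,
$$U/(st)\to zw,\qquad S^1(t)/(st)\to-zv_1'',\qquad S^2(t)/(st)\to zv_2'' .$$
If $z>1/(v_1''+v_2'')$, an error occurs with $Q$-probability tending to one. Consequently,
$$P[I(t)=0]=Ee^{szU}\,E_Q[e^{-szU};\,I(t)=0]\ge\exp\{-s^2t\,(z^2w/2+o(1))\}.$$
Let $z$ decrease to $1/(v_1''+v_2'')$, and then let $\epsilon\to0$. □

We compare CRN with the following scheme of *restarted streams*. Take independent arrays $\omega_1,\omega_2,\ldots$, and let every design generate its $k$th cycle from $\omega_k$. Each design keeps its law. The device is a familiar one; see Ref. 10 for restarts at fixed times and Ref. 17 for generators with substreams.

**Theorem 6.2.** Let two designs converge to the same design, with variance constant $\sigma^2$ and interaction variance $v>0$. Suppose that $\delta>0$ and that their gap satisfies $\Delta=o(\delta)$.

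(i) Under independent simulation, both rates equal $(1+o(1))\Delta^2/(4\sigma^2)$.

(ii) Under CRN, $\overline\kappa\le(1+o(1))\Delta^2/(4v)$. If the groups are single streams and the limit design is aperiodic, both rates equal $(1+o(1))\Delta^2/(4v)$.

(iii) Under restarted streams, $\underline\kappa/\Delta^2\to\infty$.

**Proof.** Part (ii) follows from Theorem 6.1, since (19) and (20) give $w_2=2v$.

For the other parts, choose $s$ and $t$ as in the preceding proof. Under independence, Lemma 3.2 gives $\Lambda(z(S^2(t)-S^1(t)))\to z^2\sigma^2$, and the Gärtner–Ellis theorem gives (i).

Under restarts, $S^2(t)-S^1(t)$ differs by a term of seminorm zero from a sum of $\lfloor t/E\tau^1\rfloor$ i.i.d. copies of $Z^2-Z^1$, whose variance tends to zero. Hence $\Lambda(z(S^2(t)-S^1(t)))\to0$ for every $z$. Chernoff's bound gives $-\log P[I(t)=0]\ge(z-o(1))s^2t$ for every $z>0$, which proves (iii). □

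**Case of M/G/1/K Queues.** Use one stream for interarrival times $A_l$ and one for service times $B_l$, and begin cycles at arrivals to the empty system. Assume that the service times are positive, have an exponential moment, and can be arbitrarily small. Then Assumption 2.1 holds for bounded reward rates and for the count of departures. Condition (16) also holds, because $\nu=(1,1)$ on $\{B_1<A_1\}$. Two designs have $\delta>0$ exactly when their loss fractions differ.

For the throughput, the interaction variance is always positive. Indeed, on $\{B_1<A_1\}$, (23) would give $1-JA_1=\psi_A+\psi_B$, where each $\psi$ is evaluated at the first number of its stream. This forces $\psi_B$ to be constant, hence zero, and $\psi_A=1-JA_1$ almost surely. Since $\psi_A$ is centered, $J$ would equal the arrival rate, which is impossible when customers are lost.

Without losses, the two streams are consumed equally and form one group, so no interaction is lost. This is the situation of the G/G/1 queue in Ref. 1.

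**Example 6.1.** Consider a single server with no waiting room. Interarrival times are exponential with mean $1$, service times are exponential with mean $\rho$, and both are generated by inversion. Count time in arrivals, and give a unit reward for each admission. Then $\tau=\nu_A$ is geometric with success probability $q=1/(1+\rho)$, and
$$Z=1-q\nu_A,\qquad\sigma^2=\rho q^2,\qquad\lambda_A=1,\qquad\lambda_B=q .$$

Given the interarrival times, arrival $l$ is admitted with probability $1-e^{-A_l/\rho}$, by lack of memory. Given the service time $B$, a cycle has mean length $1+B$. Since (18) determines the $a_\alpha$ uniquely,
$$a_A=1-e^{-A/\rho}-q,\qquad a_B=-q(B-\rho).$$
For $\rho_1\ne\rho_2$, formula (20) becomes
$$\sigma_{12}=\rho_1\rho_2q_1q_2\Big[\frac1{\rho_1+\rho_2+\rho_1\rho_2}+\min(q_1,q_2)\Big].$$
By (19), the limiting gain of CRN in Theorem 6.2 is
$$\sigma^2/v=(1+\rho)(2+\rho).$$

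Now charge $\mu/4$ per arrival for the service rate $\mu=1/\rho$. The best rate is $\mu=1$, and a competitor has
$$\Delta=\frac{(\mu-1)^2}{4(1+\mu)} .$$
The drift is of order $|\mu-1|$, so $\Delta=o(\delta)$ as $\mu\to1$. Here $\sigma^2=1/4$ and $v=1/24$, and the long-run correlation tends to $5/6$. The convergence rate is asymptotic to $\Delta^2$ under independent simulation and to $6\Delta^2$ under CRN. Under restarted streams, its ratio to $\Delta^2$ tends to infinity.

This system is monotone. The index of the next admitted arrival is nondecreasing in the index of the present one and in its service time, and nonincreasing in each interarrival time. By induction, $h(t)$ is monotone in every random number. So the monotonicity used in Theorem 5.1 of Ref. 1 does not make CRN optimal once restarts are allowed.

The example also shows that $\Delta=o(\delta)$ cannot be weakened to $\Delta=O(\delta)$. Without the charge, $\Delta$ and $\delta$ have the same order. The faster server then admits at least as many customers on every path, and CRN never errs.

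Two questions are not settled here. We have not proved that $\underline\kappa=\overline\kappa$ at a fixed gap. Nor have we determined the joint law when a group contains several streams; in that case our results are Theorems 4.1 and 6.1(i) and the corresponding parts of Theorem 6.2.

## 7. Appendix: Estimates for Sums of Cycles

Only $s\to0$ and $s^2t\ge1$ are used in this section.

**Proof of Lemma 3.1.** Homogeneity is clear, and the triangle inequality follows from Hölder's inequality.

Put $a=\|W\|_*$ and $b=\|W'-W\|_*$. Jensen's inequality gives $zEW/(st)\le\Lambda(zW)$. Letting $z\to0$ from both sides shows that $EW=o(st)$, and hence $\liminf\Lambda(W)\ge0$. The function $y\mapsto\Lambda(W+y(W'-W))$ is convex. So, for $y\ge1$,
$$\limsup\,[\Lambda(W')-\Lambda(W)]\le(a+yb)^2/(2y).$$
Take $y=1+a/b$, or let $y\to\infty$ if $b=0$. The bound is then at most $2b(a+b)$. Interchanging $W$ and $W'$ gives (4).

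The last assertion follows from $1+z^2s^2EW^2/2\le E\cosh(zsW)$ on letting $z\to0$. □

**Proof of Lemma 3.2.** (i) For $r=1$, expand $\log Ee^{szF_1}$ to second order. For general $r$, split the indices into $r$ residue classes, within each of which the terms are independent. The triangle inequality gives the seminorm bound. It also shows that a sum over any set of at most $\eta t$ indices has seminorm $O(\sqrt\eta)$.

Now delete the last $r$ terms from each run of $L$ terms. The remaining runs are i.i.d., and the deleted terms have seminorm $O(L^{-1/2})$. Apply the case $r=1$ and (4), and let $L\to\infty$.

(ii) Let $M_j$ be the maximum of $|U_k-U_n|$ over $|k-n|\le j\epsilon t$. Splitting into residue classes and using the inequalities of Hölder and Doob gives $Ee^{xM_j}\le Ce^{Cx^2j\epsilon t}$ for small $x>0$. With $W=U_{n'}-U_n$ and $z>0$, the Cauchy–Schwarz inequality yields
$$Ee^{sz|W|}\le\sum_{j\ge0}\big(Ee^{2szM_{j+1}}\big)^{1/2}P[|n'-n|\ge j\epsilon t]^{1/2}\le Ce^{C\epsilon z^2s^2t}+o(1).$$
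Since $\epsilon$ is arbitrary and $s^2t\ge1$, $\limsup\Lambda(z|W|)$ is bounded uniformly in $z$. Jensen's inequality gives $\Lambda(z|W|)\le\Lambda(yz|W|)/y$ for $y\ge1$. Letting $y\to\infty$ shows that $\|W\|_*=0$.

(iii) Let $n'$ be the number of cycles completed by time $t$. By (ii), $\|Y_{n'}-Y_n\|_*=0$. The remainder $W=S(t)-Y_{n'}$ satisfies $|W|\le Z^*\circ\Theta^{n'}$, so
$$Ee^{c_0|W|}\le\sum_{k\ge0}P[n'\ge k]\,Ee^{c_0Z^*}\le Ct .$$
By Jensen's inequality, $\Lambda(z|W|)\le Cz(\log t)/(st)$, which tends to zero because $st\ge\sqrt t$. □
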